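# Decentralised Learning with Random Features: When One Agent's Iterates Determine Every Covariate in the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what one agent can deduce from its own iterates when a network runs Distributed Gradient Descent with Random Fourier Features. There are $n$ agents, each holding $m$ samples in dimension $D$, and they use $M\le m$ features for $T$ iterations. On any connected network, for $n\ll T\ll M$, we find a sharp threshold at $MT\sim nmD$. Above it, the exact iterates of any one agent almost surely determine all $nm$ covariates. Below it, they do not. For a positive definite communication matrix, about $\sqrt{2mD}$ features suffice however large the network is, and the number of iterations needed lies between $nmD/M+n$ and $\lceil nmD/M\rceil+2n$. Centralised averaging needs about $\sqrt{2nmD}$ features. Earlier reconstruction guarantees for Random Features use at least order $nmD$ features. Our proof uses the Ax–Schanuel theorem to turn a Jacobian rank computation into global uniqueness with no loss in the constant.

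## 1 Introduction

In decentralised learning, agents fit a common model by exchanging parameters with their neighbours while their samples stay where they were collected. Random Features [10] make this possible for kernel methods, since every agent can describe its estimate by the same $M$ coordinates. Richards, Rebeschini and Rosasco [11] proved that Distributed Gradient Descent [7] with Random Features attains minimax rates with respect to all $N=nm$ samples, provided each agent has enough data. Their basic result uses about $\sqrt N$ features and $\sqrt N$ iterations.

Such a model looks too small to disclose individual samples, as it has fewer parameters than a single agent has data points. Over the whole run, however, each agent sees $\sqrt N\times\sqrt N=N$ numbers, one for each sample in the network. This prompts our question: *are the features and iterations used for optimal prediction already enough for one agent to identify everybody's covariates?*

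Existing guarantees do not reach this regime. Iurada et al. [6] show that the span of the training feature vectors locates training points approximately when $M\gg ND\log^2D$ and $N=O(D)$. Dimension counts give exact identifiability from the weights of two-layer networks at widths of order $ND$ [16]. General identification theorems need about twice as many generic measurements as unknowns [1, 12, 14], and spend a fresh feature or experiment on each measurement. In our setting the same few features generate all the measurements, and the feature vectors span $\mathbb R^M$. Closer in spirit are nested arrays [8], where the covariance of $M$ specially placed sensors identifies order $M^2$ sources.

Attacks on decentralised learning have targeted neighbours [9] and distant agents [5]. The attack in [5] models each gradient as a constant plus noise, and then applies gradient inversion as a black box. Linear criteria for identifying the vectors that agents contribute appear in [17]. To our knowledge, none of these works gives a threshold for identifying the underlying samples.

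### 1.1 Contributions

We show that the answer is governed by the product $MT$. Our results concern uniqueness given exact iterates, and do not provide an efficient attack.

- **Threshold on Any Network.** For $n\ll T\ll M$, the covariates become identifiable at $MT\sim ND$ (Theorem 1). In the interior of its range of statistical assumptions, the tuning of [11] is polynomially above this threshold (Corollary 1).
- **Decentralised versus Centralised.** We compute the threshold for centralised averaging exactly, apart from the case of equality (Theorem 2). For non-degenerate symmetric weights we locate it to within $n$ iterations. The number of features needed then falls by a factor of about $\sqrt n$, and the owner of each covariate is identified up to a symmetry of the network (Theorem 3).
- **Rank Criterion.** These results follow from a criterion that reduces global uniqueness to linear algebra (Theorem 4). It rests on Ax's theorem [2]. The idea that exponentials with generic multipliers satisfy few algebraic relations comes from work on raising to powers [3, 15].

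Section 2 fixes the model, Section 3 states the results and Section 4 outlines the argument. Section 5 concludes. Complete proofs are in the Appendix.

## 2 Setup

Section 2.1 recalls the algorithm, and Section 2.2 defines what is observed.

### 2.1 Distributed Gradient Descent and Random Features

Let $V$ be the set of $n$ agents. Number the samples $(x_i,y_i)\in\mathbb R^D\times\mathbb R$ by $i\in[N]$, and let $o(i)\in V$ be the owner of sample $i$. Each agent owns $m$ samples. Collect the data into $X\in\mathbb R^{N\times D}$ and $y\in\mathbb R^N$. The shared feature map is
$$\phi_M(x)=\sqrt{2/M}\,\big(\cos(w_j^\top x+q_j)\big)_{j\in[M]},$$
and $W\in\mathbb R^{M\times D}$ has rows $w_j^\top$. Given a communication matrix $P$ and a step size $\eta>0$, the agents start from $\widehat\omega_{1,v}=0$ and compute
$$\widehat\omega_{t+1,v}=\sum_{v'\in V}P_{vv'}\Big(\widehat\omega_{t,v'}-\frac\eta m\sum_{i:\,o(i)=v'}\big(\langle\widehat\omega_{t,v'},\phi_M(x_i)\rangle-y_i\big)\phi_M(x_i)\Big).\tag{1}$$

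### 2.2 Transcripts and Identifiability

Fix any agent $u$. Its *transcript* is $(\widehat\omega_{2,u},\dots,\widehat\omega_{T+1,u})$. The observer also knows $P$, $\eta$, $m$ and the feature map. It does not see individual messages, so secure aggregation among neighbours would not reduce its information.

The transcript *determines the covariates* if, almost surely, every $(X',y')\in\mathbb R^{N\times D}\times\mathbb R^N$ with the same transcript has $X'$ equal to $X$ up to the order of its rows. The competitor $(X',y')$ is unrestricted. The covariates are *ambiguous* if, almost surely, there is a curve of data sets through $(X,y)$ along which the transcript is constant and $X$ is not.

**Notation.** We write $a\wedge b$ for the minimum and $\iota=\sqrt{-1}$. The symbols $\simeq,\gtrsim,\lesssim$ hide constants and logarithms. For an integer $k\ge0$, put $\bar k=k\wedge M$ and
$$\nu(k)=\bar kM-\bar k(\bar k-1)/2 .$$
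This counts the free entries in the first $\bar k$ rows of a symmetric $M\times M$ matrix.

## 3 Main Results

Section 3.1 treats arbitrary networks. Section 3.2 shows how the communication matrix affects the threshold.

### 3.1 Basic Result

The first assumption concerns the network and the size of the model.

**Assumption 1.** $P$ is non-negative, doubly stochastic and irreducible, and $D+2\le M\le m$.

Directed and periodic networks are allowed. The bound $M\le m$ says that the model is under-parameterised even for a single agent. The next assumption concerns the features.

**Assumption 2.** The entries of $W$ and $q$ are algebraically independent over $\mathbb Q$.

This holds almost surely whenever $(W,q)$ has a density, as it does for the Gaussian kernel. We regard the features as fixed from now on.

**Assumption 3.** The data $(X,y)$ have a Lebesgue density.

The samples need not be independent or identically distributed.

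**Theorem 1 (Basic Case).** *Under Assumptions 1 to 3, the transcript determines the covariates if $T>n$ and*
$$\nu(T-n)>nmD+nM .$$
*The covariates are ambiguous if $MT<nmD$.*

When $n\ll T\ll M$ we have $\nu(T-n)-nM=(1-o(1))MT$, so the two conditions match, including the constant. Neither involves the step size or the spectral gap.

We now compare this with the tuning for prediction. For source exponent $r\in[1/2,1]$ and capacity exponent $\gamma\in(1-r,1]$, Theorem 2 of [11] prescribes, among other conditions,
$$M\simeq N^{\frac{1+\gamma(2r-1)}{2r+\gamma}},\qquad T\simeq N^{\frac1{2r+\gamma}},\qquad m\gtrsim n^{\frac{r+1}{r+\gamma-1}}.\tag{2}$$
Multiplying the first two gives
$$MT\simeq N^{\,1+\frac{2(1-r)(1-\gamma)}{2r+\gamma}}.\tag{3}$$

**Corollary 1 (Minimax Tuning).** *Fix $D$, $r<1$ and $\gamma<1$ in the above range. Under (2) and Assumptions 2 and 3, for all sufficiently large $N$ and every irreducible doubly stochastic $P$, the transcript of any agent determines the covariates.*

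When $r=1$ or $\gamma=1$, the product (3) has the same order in $N$ as the threshold.

### 3.2 Refined Result

As a benchmark, take $P=\mathbf 1\mathbf 1^\top/n$. Then (1) is single machine Gradient Descent on the pooled data.

**Theorem 2 (Centralised).** *Let $P=\mathbf 1\mathbf 1^\top/n$. Under Assumptions 1 to 3, the transcript determines the covariates if $\nu(T-1)>nmD$. They are ambiguous if $\nu(T-1)<nmD$.*

In particular, no number of centralised iterations suffices when $M(M+1)/2<nmD$. Most decentralised weights lack this protection.

**Assumption 4.** $n\ge2$, and $P$ is symmetric with no vanishing principal minor.

Every positive definite $P$ qualifies. So does almost every symmetric weighting of a connected graph with self-loops, because each principal minor is a polynomial in the edge weights that equals one when those weights vanish.

**Theorem 3 (Refined).** *Under Assumptions 1 to 4, the transcript determines the covariates if*
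$$\underbrace{\lfloor n/2\rfloor\,M(M-1)>nmD}_{\text{Enough Features}}\qquad\text{and}\qquad\underbrace{T\ge \frac{nmD}M+2n}_{\text{Enough Iterations}}.$$
*It then also determines their owners, up to a permutation of $V$ that preserves $P$. The covariates are ambiguous if $M(M+1)/2<mD$ or $T<nmD/M+n$.*

For even $n$ the first condition reads $M(M-1)/2>mD$, which does not involve the size of the network. For example, let $n=100$, $m=1000$, $D=18$ and $M=300$. The $10^5$ covariates are ambiguous for $T<6100$ and determined for $T\ge6200$. Under centralised averaging they remain ambiguous for every $T$ and every $M$ allowed by Assumption 1.

Identification also survives small errors in the observed transcript.

**Proposition 1 (Stability).** *Suppose the sufficient condition of Theorem 1, 2 or 3 holds. Almost surely, for every compact set $\mathcal K$ of data sets there is $c<\infty$ with the following property. If $(X',y')\in\mathcal K$ has a transcript within $\varepsilon$ of the true one, then $X'$ is within $c\varepsilon$ of a row permutation of $X$.*

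The constant depends on the data, the algorithm and $\mathcal K$. We do not bound it, and it may be very large.

## 4 Rank Criterion and Proof Sketch

Section 4.1 states the criterion. Section 4.2 outlines its proof, and Section 4.3 explains how the ranks are computed.

### 4.1 Rank Criterion

Let $\Phi_{ij}=\cos(w_j^\top x_i+q_j)$, and let $\Phi_v,y_v$ be the rows owned by $v$. Put
$$A_v=I-\frac{2\eta}{mM}\Phi_v^\top\Phi_v,\qquad b_v=\frac\eta m\sqrt{\frac2M}\,\Phi_v^\top y_v,$$
together with $\mathbf A=\operatorname{diag}(A_v)$, $\mathbf P=P\otimes I_M$ and $b=(b_v)_{v\in V}$. The increments of (1) are
$$\xi_t=\widehat\omega_{t+1}-\widehat\omega_t=(\mathbf{PA})^{t-1}\mathbf Pb .$$
The transcript is therefore linearly equivalent to
$$F(\Phi,y)=(\xi_{t,u})_{t\le T}=\mathcal O(\Phi)\,y,$$
where the $MT\times N$ matrix $\mathcal O(\Phi)$ is polynomial in $\Phi$.

Now treat the entries of $\Phi$ and $y$ as free variables, and work over the field $\mathbb C(\Phi,y)$. Let $R_0$ be the rank of $\mathcal O$. Let $J$ be the matrix whose columns are the vectors $\partial F/\partial\Phi_{ij}$, taken modulo the column space of $\mathcal O$. The quotient removes the changes that could be explained by different responses.

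For $Z\subseteq[N]\times[M]$, let $\operatorname{rk}(Z)$ be the rank of the columns of $J$ indexed by $Z$. For $B\subseteq V$, put
$$R(B)=\operatorname{rk}\big(o^{-1}(B)\times[M]\big).$$

**Theorem 4 (Rank Criterion).** *Under Assumptions 1 to 3, the transcript determines the covariates if*
$$R(B)>mD|B|\qquad\text{for every non-empty }B\subseteq V.\tag{4}$$
*They are ambiguous if $R(B)<mD|B|$ for some $B$.*

### 4.2 From Rank to Uniqueness

By Sard's theorem, we may assume that a competitor depends analytically on the true data. Consider the rational span of the true angles $w_j^\top x_i$ and that of the competitor's angles. Suppose the second span misses $p$ dimensions of the first.

Linear algebra shows that the competitor has at most $Dp/M$ algebraic degrees of freedom beyond $X$. By Ax's theorem, its features then satisfy at most $Dp/M$ additional algebraic relations with the true ones. If $p>0$, condition (4) shows that matching the transcript requires more relations than this. Hence $p=0$, which forces $X'$ to be an affine function of $X$. The evenness of the cosine and the rotation invariance of $\Phi_v^\top\Phi_v$ then leave only permutations.

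### 4.3 Computing the Rank

The rank at any one point is a lower bound for the generic rank. For Theorem 1 we linearise where all agents have the same $(A_v,b_v)$. A perturbation at $v$ first reaches $u$ along a shortest path, which gives a triangular system.

For Theorem 3 we linearise where all $A_v$ are diagonal, and excite half of the network modes in each feature. The entries coupling features $j$ and $l$ are seen through the modes of $l$ in coordinate $j$, and through the modes of $j$ in coordinate $l$. A Galois argument shows that these two sets of equations are independent.

## 5 Conclusion

The iterates of one agent can identify all the covariates with far fewer features than samples, and the counting bound $MT\ge nmD$ is asymptotically attained. Non-degenerate decentralised weights allow this with fewer features than centralised averaging does. We leave open the precision and computation needed to recover the covariates, and the case of discrete responses.

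## A Remarks

**Remark 1 (Responses).** The responses enter (1) only through the vectors $b_v\in\mathbb R^M$. They cannot be determined when $m>M$.

**Remark 2 (The Observer's Own Data).** Our positive results do not use the data of $u$. Knowing those data changes the counting bound only slightly. If $MT<(n-1)mD$, the constant rank theorem gives ambiguity with $y$ and the covariates of $u$ held fixed.

## B Analysis Setup

This section collects the transcendence theorem we use and the consequences of Assumption 2. We write $\operatorname{td}$ for transcendence degree over $\mathbb C$, and $\theta_{ij}=w_j^\top x_i$.

**Theorem 5 (Ax [2, Theorem 3]).** *Let $f_1,\dots,f_k$ be complex-valued analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $\ell$, then*
$$\operatorname{td}\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})\ge k+\ell .$$

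**Lemma 1 (Generic Features).**

*(a) A rational matrix $E$ with $M$ columns has $\operatorname{rank}(EW)=\operatorname{rank}(E)\wedge D$.*

*(b) A rational $M\times M$ matrix that maps the range of $W$ into itself is scalar.*

*(c) If $z\in\mathbb R^{D+1}$ and $[W,q]z\in\pi\mathbb Q^M$, then $z=0$.*

*(d) The functions $e^{\iota\langle a,\theta\rangle}$ of $X$, for $a\in\mathbb Q^{N\times M}$, are linearly independent on every non-empty open set.*

*Proof.* A rational polynomial that vanishes at $(W,q)$ vanishes identically. Applying this to minors gives (a). In (b), the $(D+1)$-minors of $[W,EW]$ vanish identically, so $E$ preserves every $D$-dimensional subspace. Since $D<M$, it preserves every line and is scalar.

For (c), the matrix $[W,q]$ has rank $D+1$, and appending any non-zero rational column raises the rank to $D+2$. For (d), part (a) shows that the linear forms $\langle a,\theta\rangle=\langle aW,X\rangle$ are distinct. Exponentials of distinct linear forms are linearly independent. ∎

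By (d), the functions $z_{ij}=e^{\iota(\theta_{ij}+q_j)}$ and $y_i$ are algebraically independent, and hence so are $\Phi_{ij}$ and $y_i$. We may therefore identify these functions with the free variables of Section 4.1. Generic ranks are attained for almost every $(X,y)$.

## C Proof of the Rank Criterion

Sections C.1 to C.3 prove that (4) is sufficient. Section C.4 proves the converse.

### C.1 Analytic Competitors

The pairs of data sets with equal transcripts form a real analytic set, which is a countable union of analytic submanifolds [4]. By Sard's theorem, almost every $(X,y)$ is a regular value of the projection to the first data set from each of these manifolds. At such a point, every competitor is the value of an analytic map $(X,y)\mapsto(X',y')$, defined on a ball around that point and satisfying
$$\mathcal O(\Phi)y=\mathcal O(\Phi')y'.\tag{5}$$
It suffices to show that every such map has $X'=SX$ for a permutation matrix $S$.

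Fix such a map and put $\theta'_{ij}=w_j^\top x'_i$. In the space of real analytic functions on the ball modulo constants, let $\mathcal V$ and $\mathcal V'$ be the $\mathbb Q$-spans of the $\theta_{ij}$ and the $\theta'_{ij}$. Then $\dim\mathcal V=NM\ge\dim\mathcal V'$. Define
$$\mathcal U=\mathcal V\cap\mathcal V',\qquad p=NM-\dim\mathcal U,\qquad h=\operatorname{td}\mathbb C(X,X')-ND .$$

### C.2 Competitors are Affine

We bound $h$ from above and from below.

**Lemma 2 (Upper Bound).** $h\le Dp/M$.

*Proof.* Let $L=\{a\in\mathbb Q^{N\times M}:\langle a,\theta'\rangle\in\mathcal U\}$, so that $\dim L\ge NM-p$. For $a\in L$, the function $\langle aW,X'\rangle$ is affine in $X$. Hence $h\le ND-\dim\operatorname{span}_{\mathbb R}(LW)$.

Let $L_i\subseteq\mathbb Q^M$ consist of the $i$th rows of those elements of $L$ whose earlier rows vanish. Then $\sum_i\dim L_i=\dim L$. By triangularity and Lemma 1(a),
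$$\dim\operatorname{span}_{\mathbb R}(LW)\ge\sum_i(\dim L_i\wedge D)\ge\frac DM\sum_i\dim L_i\ge ND-\frac{Dp}M.\qquad∎$$

**Lemma 3 (Lower Bound).** *There is a set $Z$ with $|Z|=p$ and $\operatorname{rk}(Z)\le h$.*

*Proof. Step 1: there are many derivations.* Extend the $\theta_{ij}$ by some of the $\theta'_{ij}$ to a basis $\zeta_1,\dots,\zeta_K$ of $\mathcal V+\mathcal V'$. The $K+N$ functions $\iota\zeta_k$ and $y_i$ are independent over $\mathbb Q$ modulo constants, as is seen by separating real and imaginary parts. Their Jacobian has rank $ND+N$. Theorem 5 gives
$$\operatorname{td}\mathbb C(\zeta,y,e^{\iota\zeta},e^y)\ge K+ND+2N .$$
The $\zeta_k$ contribute at most $ND+h$, and the $e^{y_i}$ at most $N$. So at least $K+N-h$ of the functions $e^{\iota\zeta_k},y_i$ are algebraically independent.

Let $\mathbb F$ be the fraction field of the complex-valued analytic functions on the ball. A $\mathbb C$-linear derivation $\partial:\mathbb F\to\mathbb F$ can be prescribed arbitrarily on any algebraically independent set. Given $\partial$, the map
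$$\lambda_\partial(f)=-\iota\,e^{-\iota f}\,\partial(e^{\iota f})$$
is additive and vanishes on constants, so it is $\mathbb Q$-linear on $\mathcal V+\mathcal V'$. The pairs $(\lambda_\partial,\partial y)$ therefore form an $\mathbb F$-subspace of codimension at most $h$ in $\operatorname{Hom}_{\mathbb Q}(\mathcal V+\mathcal V',\mathbb F)\times\mathbb F^N$.

*Step 2: freezing the competitor.* Write $s_{ij}=\sin(\theta_{ij}+q_j)$. On the space of all pairs $(\lambda,\dot y)$ with $\lambda|_{\mathcal V'}=0$, define
$$\Lambda(\lambda,\dot y)=\mathcal O(\Phi)\dot y-\sum_{i,j}s_{ij}\,\lambda(\theta_{ij})\,\frac{\partial F}{\partial\Phi_{ij}} .$$
If such a pair comes from a derivation, then $\partial\Phi_{ij}=-s_{ij}\lambda(\theta_{ij})$ and $\partial\Phi'=0$. Applying $\partial$ to (5) gives $\Lambda(\lambda,\dot y)=\mathcal O(\Phi')\,\partial y'$. Since $\mathcal O(\Phi')$ has rank at most $R_0$, it follows that $\operatorname{rank}\Lambda\le R_0+h$.

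The restrictions to $\mathcal V$ of the maps vanishing on $\mathcal V'$ are exactly the maps vanishing on $\mathcal U$. Thus $(\lambda(\theta_{ij}))_{i,j}$ ranges over the $\mathbb F$-span of the columns of a rational $NM\times p$ matrix $E$ of rank $p$. Taking the quotient by the column space of $\mathcal O(\Phi)$ yields
$$\operatorname{rank}\big(J\operatorname{diag}(s)E\big)\le h .\tag{6}$$

*Step 3: there is no cancellation.* Let $Z$ index $p$ independent rows of $E$, and let $Z_0\subseteq Z$ index $\operatorname{rk}(Z)$ independent columns of $J$. Choose $I,I'$ with $\det J_{I,Z_0}\ne0$ and $\det E_{Z_0,I'}\neq0$. By Cauchy–Binet, the $(I,I')$ minor of the matrix in (6) is
$$\sum_{|Y|=|Z_0|}\det J_{I,Y}\,\det E_{Y,I'}\prod_{(i,j)\in Y}s_{ij}.$$
The automorphism $z_{ij}\mapsto z_{ij}^{-1}$ of $\mathbb C(z,y)$ fixes $\mathbb C(\Phi,y)$ and changes the sign of $s_{ij}$ alone. The products of sines are therefore linearly independent over $\mathbb C(\Phi,y)$. The coefficient for $Y=Z_0$ is non-zero, so the minor is non-zero. Now (6) gives $\operatorname{rk}(Z)\le h$. ∎

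The next lemma passes from sets of agents to arbitrary sets of entries.

**Lemma 4 (Symmetrisation).** *Under (4), $\operatorname{rk}(Z)>D|Z|/M$ for every non-empty $Z$.*

*Proof.* The function $\operatorname{rk}(Z)-D|Z|/M$ is submodular, so the union $Z^\star$ of its minimisers is a minimiser. The function is invariant under permutations of the features, and of the samples of any one agent. Hence $Z^\star=o^{-1}(B)\times[M]$ for some $B$. The minimum is at most the value $0$ at the empty set, so (4) forces $B=\emptyset$. The empty set is thus the only minimiser. ∎

Lemmas 2 to 4 imply $p=0$, and so $\mathcal V=\mathcal V'$. Consequently
$$Wx'_k=\sum_iE_{ki}Wx_i+\text{constant},$$
where the rational $M\times M$ blocks $E_{ki}$ form an invertible matrix. Differentiating in $x_i$ shows that $E_{ki}$ preserves the range of $W$. By Lemma 1(b),
$$x'_k=\sum_iS_{ki}x_i+c_k,\qquad S\in GL_N(\mathbb Q),\quad c_k\in\mathbb R^D.\tag{7}$$

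### C.3 Affine Competitors are Permutations

For generic real $\Phi$, let $G(\Phi)$ be the orthogonal projector onto the range of $\mathcal O(\Phi)$. It is a rational function of $\Phi$. It is unchanged by $\Phi_v\mapsto Q\Phi_v$ with $Q\in SO(m)$, because rotating $\Phi_v$ and $y_v$ together preserves $(A_v,b_v)$.

**Lemma 5 (Rigidity).** *Under (4), the map (7) has every $c_k=0$, and $S$ is a permutation matrix. Moreover, $G(S\Phi)=G(\Phi)$ identically.*

*Proof. Step 1: passing to free angles.* Define an invertible affine map on $\mathbb R^{N\times M}$ by
$$(\mathcal A\alpha)_{kj}=\sum_iS_{ki}(\alpha_{ij}-q_j)+w_j^\top c_k+q_j .$$
Since $X'$ does not depend on $y$, equation (5) puts the range of $\mathcal O(\Phi)$ inside that of $\mathcal O(\Phi')$. The $(R_0+1)$-minors of $[\mathcal O(\cos\alpha),\mathcal O(\cos\mathcal A\alpha)]$ therefore vanish at $\alpha_{ij}=\theta_{ij}+q_j$. They are trigonometric polynomials with rational frequencies, so by Lemma 1(d) they vanish for all $\alpha$. Both blocks have rank $R_0$ almost everywhere, whence
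$$G(\cos\alpha)=G(\cos\mathcal A\alpha)\quad\text{for almost every }\alpha.\tag{8}$$

*Step 2: a symmetry of one column.* Fix $k$ and $j$. Let $\sigma$ change the sign of entry $(k,j)$, and put $\tau=\mathcal A^{-1}\sigma\mathcal A$. Since the cosine is even, (8) gives $G(\cos\tau\alpha)=G(\cos\alpha)$ almost everywhere. The map $\tau$ changes only column $j$:
$$\alpha_{\cdot j}\mapsto\alpha_{\cdot j}-2\beta a,\qquad a=S^{-1}e_k,\quad\beta=(\mathcal A\alpha)_{kj}.$$
Let $f=\cos\alpha_{\cdot j}$ and $\tilde f=\cos(\alpha_{\cdot j}-2\beta a)$. For almost every $\alpha_{\cdot j}$ we have $G(f,\Psi)=G(\tilde f,\Psi)$ as rational functions of the remaining columns $\Psi$.

We claim that, for each agent $v$, the vectors $f_v,\tilde f_v\in\mathbb R^m$ are always linearly dependent. Otherwise, by analyticity, they are independent almost everywhere. The function $G(f,\cdot)$ is invariant under the rotations of $\Psi_v$ that fix $f_v$, and under those that fix $\tilde f_v$. As $m\ge3$, these two groups generate $SO(m)$. Indeed, their Lie algebras span a hyperplane of $\mathfrak{so}(m)$, and one bracket supplies the missing rotation in the plane of $f_v$ and $\tilde f_v$.

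It follows that $G$ is unchanged when column $j$ of $\Phi_v$ is rotated alone. By symmetry among the features, the same holds for each column. So $G$ depends on $\Phi_v$ only through its $M$ column norms. Along a curve that preserves these norms, $F$ stays in the fixed range of $\mathcal O$. Hence $R(\{v\})\le M\le mD$, contradicting (4). This proves the claim.

*Step 3: identifying the map.* Choose $i$ with $a_i\neq0$, and $i'\ne i$ with the same owner. The claim gives $\tilde f_if_{i'}=f_i\tilde f_{i'}$. On the hyperplane $\alpha_{ij}=\pi/2$ we have $f_i=0$, while $f_{i'}\ne0$ on a dense subset. Therefore
$$\tilde f_i=\sin(2a_i\beta)=0$$
throughout the hyperplane. So $\beta$ is constant there, with value in $\pi\mathbb Q$. This means that $S_{ki}$ is the only non-zero entry in row $k$ of $S$, and that
$$w_j^\top c_k+(1-S_{ki})q_j\in\pi\mathbb Q .$$
This holds for every $j$, so Lemma 1(c) gives $c_k=0$ and $S_{ki}=1$. Being invertible, $S$ is a permutation matrix. The last assertion is (8). ∎

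This proves that (4) is sufficient. We call a permutation matrix *admissible* if $G(S\Phi)=G(\Phi)$ identically. We have shown that, almost surely, every competitor has $X'=SX$ with $S$ admissible.

### C.4 Ambiguity

Suppose $R(B)<mD|B|$. Consider $F$ as a function of $y$ and of the covariates $X_B$ owned by agents in $B$. At almost every point its derivative has locally constant rank, which is at most $R_0+R(B)$. The kernel then has dimension at least
$$mD|B|+N-R_0-R(B)>N-R_0=\dim\ker\mathcal O(\Phi).$$
It therefore contains a vector that moves $X_B$. The constant rank theorem provides a curve in the fibre tangent to this vector. This completes the proof of Theorem 4. ∎

## D Rank of the Transcript

Since $M\le m$, the map $(\Phi_v,y_v)\mapsto(A_v,b_v)$ is generically a submersion, and varying $y_v$ alone gives every variation of $b_v$. So $R_0$ is the generic rank of the derivative of $F$ in $b$, and in particular $R_0\le nM$. Likewise, $R_0+R(B)$ is the generic rank of the derivative in $((A_v)_{v\in B},b)$. As $F$ is polynomial in $(\mathbf A,b)$, we may bound this rank from below at any choice of symmetric matrices $A_v$ and vectors $b_v$, real or complex.

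Let $d(v)\le n$ be the least positive integer with $(P^{d(v)})_{uv}>0$.

### D.1 Arbitrary Networks

**Lemma 6.** *If $T>n$, then $R(\{v\})\ge\nu(T-n)-nM$ for every $v$. If $P=\mathbf 1\mathbf 1^\top/n$, then $R(B)=\nu(T-1)$ for every $T\ge1$ and every non-empty $B$.*

*Proof.* Give all agents the same $A$ and $b_0$, where $A$ is invertible and $b_0,Ab_0,\dots,A^{M-1}b_0$ are independent. Perturb $A_v$ in a symmetric direction $H$. Then
$$\dot\xi_{t,u}=\sum_{k=1}^{t-d(v)}(P^{t-k})_{uv}\,A^{t-k-1}HA^{k-1}b_0 .$$
This is a triangular system in the vectors $HA^{k-1}b_0$, with invertible diagonal blocks. It vanishes for all $t\le T$ exactly when $HA^{k-1}b_0=0$ for all $k\le T-d(v)$. Its rank is thus $\nu(T-d(v))$. Subtracting $R_0\le nM$ gives the first claim.

For $P=\mathbf 1\mathbf 1^\top/n$ we have $F=(\bar A^{t-1}\bar b)_{t\le T}$, where bars denote averages over the agents. The first block is $\bar b$, so $R_0=M$. The computation above, with $d(v)=1$, applies at generic $(\bar A,\bar b)$ and gives total rank $M+\nu(T-1)$. ∎

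### D.2 Non-Degenerate Symmetric Networks

Assumption 4 is in force in this subsection. For $\delta\in\mathbb C^V$, put $K(\delta)=P\operatorname{diag}(\delta)$. Given $\delta$ and $\delta'$, let $\Xi(\delta,\delta')$ have one row for each eigenpair $(\mu,\psi)$ of $K(\delta')$, namely
$$\Big(\big[(\mu I-K(\delta))^{-1}P\big]_{uv}\,\psi_v\Big)_{v\in V}.$$
The following lemma is proved in Section F.

**Lemma 7 (Independent Modes).** *Let the entries of $\delta,\delta'$ be algebraically independent over the field generated by the entries of $P$. Put $a=\lfloor n/2\rfloor$.*

*(a) $K(\delta)$ and $K(\delta')$ have simple, disjoint spectra, and the rows $e_u^\top K(\delta)^t$, $0\le t<n$, are independent.*

*(b) Take any $a$ rows of $\Xi(\delta,\delta')$ and any $a$ rows of $\Xi(\delta',\delta)$. Every set of at most $2a$ columns of the resulting matrix is independent.*

**Lemma 8.** *If $T\ge n$, then $R_0=nM$. If $\Delta\le M-1$ is a positive integer and $T\ge n+a\Delta$, then*
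$$R(B)\ge(|B|\wedge2a)\,\lfloor M\Delta/2\rfloor .$$

*Proof.* Take $A_v=\operatorname{diag}(\delta^{(1)}_v,\dots,\delta^{(M)}_v)$, with all entries algebraically independent as in Lemma 7. The features decouple, and feature $j$ evolves under $K_j=K(\delta^{(j)})$. Lemma 7(a) and the invertibility of $P$ give $R_0=nM$.

By monotonicity we may assume $|B|\le2a$. Choose a graph $\Gamma$ on $[M]$ with degrees at most $\Delta$ and $\lfloor M\Delta/2\rfloor$ edges. For each $j$, choose a set $\Sigma_j$ of $a$ eigenvalues of $K_j$, with eigenvectors $\psi_\mu$. Choose $b$ so that $Pb^{(j)}=\sum_{\mu\in\Sigma_j}\psi_\mu$, where $b^{(j)}$ collects the $j$th coordinates of the $b_v$.

Perturb $b$ by $\dot b$. For each edge $\{j,l\}$ of $\Gamma$, perturb the $(j,l)$ and $(l,j)$ entries of the matrices $A_v$ by a vector $H_{jl}=H_{lj}\in\mathbb C^V$ supported on $B$. The linearised recursion is
$$\dot\xi^{(j)}_1=P\dot b^{(j)},\qquad\dot\xi^{(j)}_{t+1}=K_j\dot\xi^{(j)}_t+\sum_{l\sim j}P\operatorname{diag}(H_{jl})\,\xi^{(l)}_t .$$
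Hence, for large $|z|$,
$$\sum_{t\ge1}z^{-t}\dot\xi^{(j)}_{t,u}=e_u^\top(zI-K_j)^{-1}P\Big(\dot b^{(j)}+\sum_{l\sim j}\sum_{\mu\in\Sigma_l}\frac{\operatorname{diag}(H_{jl})\psi_\mu}{z-\mu}\Big).$$
The denominator of this rational function has degree at most $n+a\Delta\le T$. If the derivative of $F$ vanishes in the chosen direction, the function is $O(z^{-T-1})$, and so it is zero.

The residues at $\mu\in\Sigma_l$ show that $a$ rows of $\Xi(\delta^{(j)},\delta^{(l)})$ annihilate $H_{jl}$. Exchanging $j$ and $l$, so do $a$ rows of $\Xi(\delta^{(l)},\delta^{(j)})$. Lemma 7(b) gives $H_{jl}=0$, and then Lemma 7(a) gives $\dot b=0$. The derivative is therefore injective on a space of dimension $nM+|B|\lfloor M\Delta/2\rfloor$. ∎

## E Final Results

We now combine Theorem 4 with the rank computations.

### E.1 Basic and Centralised Cases (Theorems 1 and 2)

Under the first condition of Theorem 1, Lemma 6 and monotonicity give $R(B)>nmD\ge mD|B|$ for every non-empty $B$. Under the second, $R(V)\le MT<nmD$. Theorem 2 follows in the same way from the exact rank in Lemma 6. ∎

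### E.2 Minimax Tuning (Corollary 1)

The last condition in (2) gives
$$m\gtrsim N^{\frac{r+1}{2r+\gamma}},\qquad n\lesssim N^{\frac{r+\gamma-1}{2r+\gamma}} .$$
Since $1+\gamma(2r-1)\le2r<r+1$, we have $D+2\le M\le m$ for large $N$. Also $n=o(T)$ and $M\gtrsim T$, so $\nu(T-n)\gtrsim MT$. By (3), this exceeds $N(D+1)\ge nmD+nM$ for large $N$. Theorem 1 applies. ∎

### E.3 Refined Case (Theorem 3)

**Covariates.** Let $\Delta$ be the least positive integer with $2a\lfloor M\Delta/2\rfloor>nmD$. The condition on the features gives $\Delta\le M-1$. Minimality gives $a(M(\Delta-1)-1)\le nmD$, and therefore
$$n+a\Delta\le nmD/M+2n\le T .$$
By Lemma 8, every non-empty $B$ satisfies $R(B)\ge\frac{2a}n|B|\lfloor M\Delta/2\rfloor>mD|B|$.

**Owners.** Let $S$ be admissible. Write $o'(i)$ for the owner of $x_i$ in $SX$, and $\mathbf A'$ for the matrix built from $S\Phi$. Let $\mathcal Q_k$ be the matrix of the map
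$$\xi\mapsto\big(((\mathbf{PA})^{t-1}\xi)_u\big)_{t\le k},$$
and define $\mathcal Q'_k$ likewise. For generic $\Phi$, Lemma 8 shows that $\mathcal Q_n$ and $\mathcal Q'_n$ are invertible. Admissibility says that $\mathcal Q'_T=\mathcal Q_TU$ for an invertible $U$. Comparing block rows $1,\dots,n$ and $2,\dots,n+1$ gives $U\mathbf{PA}'=\mathbf{PA}U$.

Hence $\operatorname{Tr}[(\mathbf{PA})^2]=\operatorname{Tr}[(\mathbf{PA}')^2]$ as polynomials in $\Phi$. The quartic part of the left side is a positive multiple of
$$\sum_{i,k}P_{o(i)o(k)}^2\,\langle\Phi_{i\cdot},\Phi_{k\cdot}\rangle^2 .$$
Comparing coefficients gives $P_{o(i)o(k)}=P_{o'(i)o'(k)}$ for all $i,k$. The rows of the invertible matrix $P$ are distinct, so $o(i)=o(k)$ implies $o'(i)=o'(k)$. Thus $o'$ is $o$ followed by a permutation of $V$ that preserves $P$.

**Ambiguity.** We have $R(\{v\})\le M(M+1)/2$, which gives the first claim. For $T\ge n$ we have $R(V)\le MT-R_0=M(T-n)$, which gives the second. Shorter transcripts inherit ambiguity from $T=n$. ∎

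### E.4 Stability (Proposition 1)

Let $F_0=F(\Phi,y)$ and $g(X')=(I-G(\Phi'))F_0$. Almost surely, $g$ is analytic near every row permutation of $X$. There it satisfies
$$\|F(\Phi',y')-F_0\|\ge\|g(X')\|\quad\text{for all }y'.$$
We have $g(X)=0$. Differentiating the identity $(I-G)F=0$ shows that the derivative of $g$ at $X$ is $-(I-G)\,\partial F/\partial X$. This is almost surely injective, since otherwise the constant rank theorem would make the covariates ambiguous.

Thus $\|g(X')\|$ is at least a positive multiple of $\|X'-X\|$ near $X$. The corresponding bound holds near $SX$ for admissible $S$, because $g(SX')=g(X')$. On the part of $\mathcal K$ outside these open neighbourhoods, $\|F(\Phi',y')-F_0\|$ is positive by Section C.3. It is bounded below there by compactness, and the claim follows. ∎

## F Proof of the Auxiliary Lemma (Lemma 7)

**Step 1: the Galois group.** Let $\Bbbk$ be any field containing the entries of $P$ over which $\delta$ is algebraically independent. We show that $\chi(z)=\det(zI-K(\delta))$ is irreducible over $\Bbbk(\delta)$, and that its Galois group is the full symmetric group $\mathfrak S_n$. This uses only symmetry, connectivity and the non-vanishing of the principal minors.

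The polynomial $\chi$ is monic in $z$, homogeneous in $(z,\delta)$, and of degree one in each $\delta_v$. It is not divisible by $z$. By Gauss's lemma, a proper factorisation would split the variables $\delta_v$ into two non-empty groups, one for each factor. Choose an edge $\{v,v'\}$ between the groups. Setting $z=1$ and the other variables to zero would write
$$(1-P_{vv}\delta_v)(1-P_{v'v'}\delta_{v'})-P_{vv'}^2\delta_v\delta_{v'}$$
as a function of $\delta_v$ times a function of $\delta_{v'}$. This is impossible since $P_{vv'}\ne0$. So $\chi$ is irreducible and its group is transitive.

Now use induction on $n$, the case $n=1$ being trivial. Choose $v$ whose removal leaves the graph connected. Setting $\delta_v=0$ turns $\chi$ into $z$ times the corresponding polynomial for $V\setminus\{v\}$. This product is separable and has group $\mathfrak S_{n-1}$. The group of a separable specialisation embeds, as a permutation group, in the original group [13]. A transitive subgroup of $\mathfrak S_n$ containing $\mathfrak S_{n-1}$ is all of $\mathfrak S_n$.

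Applying this with $\Bbbk$ containing the splitting field of the other polynomial, we see that the joint Galois group for $K(\delta)$ and $K(\delta')$ is $\mathfrak S_n\times\mathfrak S_n$. The two polynomials are distinct and irreducible, so the spectra are simple and disjoint. The common kernel of the rows $e_u^\top K(\delta)^t$ is a proper invariant subspace defined over $\Bbbk(\delta)$, and is zero by irreducibility. This proves (a).

**Step 2: $\Xi$ is invertible.** Where the spectrum of $K(\delta')$ is simple and avoids that of $K(\delta)$, invertibility of $\Xi(\delta,\delta')$ is an open condition. Algebraically independent pairs are dense, and any two are related by a field isomorphism fixing $P$. It therefore suffices to find one point where $\Xi$ is invertible.

Number the agents so that $d(1)\le\dots\le d(n)$. For positive $\delta'$, the matrix $K(\delta')$ is diagonally similar to the symmetric matrix $\operatorname{diag}(\delta')^{1/2}P\operatorname{diag}(\delta')^{1/2}$. Choose $\delta'_1,\delta'_2,\dots$ successively, each small enough given the previous ones. We can then arrange that the eigenvalues satisfy $|\mu_1|>\dots>|\mu_n|>0$, and that the unit eigenvectors $\varphi_k$ are as close to $e_k$ as we wish. Indeed, at $\delta'_k=0$ the leading $k\times k$ block is the direct sum of the previous invertible block and $0$, and simple eigenpairs vary continuously.

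By the rearrangement inequality, $\prod_v|\mu_{\sigma(v)}|^{-d(v)}$ is largest when the permutation $\sigma$ is the identity. Once the $\varphi_k$ are close enough to the $e_k$, the diagonal term therefore dominates the determinant of
$$\big[\mu_k^{-d(v)}\varphi_k(v)\big]_{k,v},\tag{9}$$
and this matrix is invertible. Now take $\delta=\varepsilon\mathbf 1$. As $\varepsilon\to0$,
$$\big[(\mu_kI-\varepsilon P)^{-1}P\big]_{uv}=\varepsilon^{d(v)-1}\big(\mu_k^{-d(v)}(P^{d(v)})_{uv}+O(\varepsilon)\big).$$
After rescaling its columns, $\Xi(\varepsilon\mathbf 1,\delta')$ converges to (9). It is invertible for small $\varepsilon>0$.

**Step 3: exchanging rows.** It suffices to prove (b) for a set $B$ of exactly $2a$ columns. By Step 2, the rows of each of $\Xi(\delta,\delta')$ and $\Xi(\delta',\delta)$, restricted to $B$, span $\mathbb C^B$. Choose $a$ independent rows of the first, and complete them to a basis with $a$ rows of the second.

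By (a), no eigenvector vanishes at $u$, so we may normalise $\psi_u=1$. The joint Galois group then permutes the rows as it permutes the eigenvalues. Since it is $\mathfrak S_n\times\mathfrak S_n$, it carries the chosen rows to any other selection of $a$ rows from each matrix. Field automorphisms preserve non-zero determinants, which proves (b). ∎
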